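# A SHORT PROOF OF THE WORST-CASE PERFORMANCE OF THE MARTELLO–TOTH BOUND FOR THE BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

Martello and Toth showed that their lower bound $L_2$ for the bin packing problem has worst-case performance ratio $\frac23$. We give a self-contained proof which does not split or sort the items and has no case analysis. It rests on one observation: if the total size is at most the capacity of $k$ bins, then filling these bins until nothing more fits leaves fewer than $k$ items unpacked. The proof also shows that, for each positive integer $k$, the largest optimal value of an instance with $L_2=k$ is exactly $\lfloor 3k/2\rfloor$.

*Keywords.* Bin packing problem, lower bound, worst-case performance, maximal packing.

## 1. Introduction

An instance of the *bin packing problem* consists of a positive integer capacity $C$ and a nonempty set $I=\{1,\dots,n\}$ of items with integer sizes $1\le s_i\le C$. Its optimal value $m$ is the least number of bins among which the items can be distributed so that no bin receives total size greater than $C$.

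The problem is strongly NP-hard (see Garey and Johnson [3]), so easily computed lower bounds on $m$ are of interest. The *worst-case performance ratio* $R(L)$ of such a bound $L$ is the infimum of $L/m$ over all instances. Martello and Toth [5] introduced a bound $L_2$, and the main theorem of their paper (Theorem 2.6) states that $R(L_2)=\frac23$. They prove it by constructing and then repairing a packing in which items may be split.

Fekete and Schepers [2] later described $L_2$ through dual feasible functions, and Crainic, Perboli, Pezzuto and Tadei [1] gave a general method for the asymptotic ratios of lower bounds. Closer to our argument is the proof in Korte and Vygen [4, Chapter 18] of Simchi-Levi's theorem [6] that first-fit decreasing uses at most $\frac32m$ bins. That proof estimates $m$ only through the total size and the number of items larger than $\frac12C$, so it also yields $R(L_2)\ge\frac23$. The arguments of [4] and [5] are the simplest earlier ones known to us.

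We give a shorter proof. It borrows one idea from each: pairing leftover items from [5], and matching items with bins into which they do not fit from [4]. Our contribution is to apply these ideas to a maximal packing of exactly $L_2$ bins, which makes the remaining steps of both arguments unnecessary. No result of the cited works is assumed.

Section 2 recalls the bound and proves the theorem. Section 3 compares the proof with the two earlier ones.

Throughout, an item is called *large* if its size exceeds $\frac12C$, and $s(A)=\sum_{i\in A}s_i$ for $A\subseteq I$.

## 2. The lower bound

### 2.1. *Bound $L_2$*

For an integer $K$ with $0\le K\le\frac12C$, put

$$N_1=\{i: s_i>C-K\},\qquad N_2=\{i: \tfrac12C<s_i\le C-K\},\qquad N_3=\{i: K\le s_i\le\tfrac12C\}.$$

The bound of [5] is $L_2=\max_K L(K)$, where

$$L(K)=|N_1|+|N_2|+\max\left(0,\left\lceil\frac{s(N_3)-(|N_2|C-s(N_2))}{C}\right\rceil\right).$$

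Moving the integer $|N_2|$ inside the maximum gives

$$L(K)=|N_1|+\max\bigl(|N_2|,\ \lceil s(N_2\cup N_3)/C\rceil\bigr).\tag{1}$$

This form shows why $L_2\le m$, although the proof below does not need that fact. An item of $N_1$ cannot share a bin with another item of $N_1\cup N_2\cup N_3$, and each term of the maximum is a lower bound on the number of further bins needed for $N_2\cup N_3$.

### 2.2. *Worst-case performance of bound $L_2$*

**Theorem 2.1.** $R(L_2)=\frac23$. *More precisely, for each integer $k\ge1$, the largest value of $m$ over the instances with $L_2=k$ is $\lfloor 3k/2\rfloor$.*

**Proof.** Let $L_2=k$. For $K=0$, the set $N_1$ is empty, $N_2$ consists of the large items, and $N_2\cup N_3=I$. By (1), the inequality $L(0)\le k$ therefore says that there are at most $k$ large items and that $s(I)\le kC$.

Take $k$ bins and put the large items into different ones. Then keep adding items, in any order, until no unpacked item fits into any of the $k$ bins. Fewer than $k$ items remain: otherwise, adding one of them to each bin would overfill all $k$ bins, contradicting $s(I)\le kC$. The remaining items are not large, so they can be packed two to a bin. Hence

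$$m\le k+\lceil (k-1)/2\rceil=\lfloor 3k/2\rfloor .$$

For tightness, take $n=C=3k-1$ and $s_i=k$ for all $i$. Since $2k\le C<3k$, a bin holds two items but not three, so $m=\lceil n/2\rceil=\lfloor 3k/2\rfloor$. No item is large, so $N_1=N_2=\emptyset$ for every $K$, and (1) gives $L_2=\lceil s(I)/C\rceil=k$.

Thus $L_2/m\ge\frac23$ for every instance, with equality for these instances when $k$ is even. □

As a numerical example, let

$$n=8,\qquad C=20,\qquad (s)=(11,7,7,7,7,7,7,7).$$

Here $L_2=L(0)=3$. Filling three bins gives $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, and the two remaining items share a fourth bin. No three items fit together, so $m=4=\lfloor 3L_2/2\rfloor$.

## 3. Comparison with earlier proofs

### 3.1. *Splitting items*

The proof in [5] passes to a relaxed instance in which the items that are not large may be divided between bins. It describes a procedure which cuts an item whenever a bin overflows, and identifies the number of bins used with $L(0)$. It then counts the cut items, takes their pieces out, and packs the restored items in pairs.

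Theorem 2.1 keeps only the pairing. The relaxation, the cutting procedure, the determination of its value and the repair are replaced by the single sentence showing that fewer than $k$ items remain. Nothing is lost: the packing argument uses only $L(0)\le k$, so taking $k=L(0)$ also gives the inequality $m\le\lfloor\frac32L(0)\rfloor$ obtained in [5].

The tight instances of [5] likewise consist of equal items slightly larger than $\frac13C$, and they are analyzed through a limit. With $n=C=3k-1$ the total size is exactly $kC$, so no limit is needed and every value of $L_2$ is covered. Five items of size 2 with $C=5$ already attain the ratio $\frac23$, and large even values of $k$ show that the asymptotic ratio is the same.

### 3.2. *First-fit decreasing*

The proof in [4] sorts the items, runs first-fit to obtain $h$ bins, and examines bin $j=\lceil 2h/3\rceil$. There are two cases. If that bin contains a large item, the order of insertion implies that there are at least $j$ large items. If it does not, the sorting and the first-fit rule imply that bins $j,\dots,h$ contain at least $2(h-j)+1$ items, none of which fits into bins $1,\dots,j-1$. A rounding estimate gives $2(h-j)+1\ge j-1$, and matching items with bins gives $\lceil s(I)/C\rceil\ge j$.

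That argument also establishes a guarantee for a particular algorithm, which the theorem on $L_2$ does not require. Theorem 2.1 keeps only the matching. Because the number of bins is fixed at $L_2$ from the start, there is room for all the large items, and there is no need for the sorting, the first-fit rule, the index $j$, the two cases or the rounding estimate.
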